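# Tightness and Exploration in Outcome-Driven Reinforcement Learning via Learned Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-driven reinforcement learning replaces a hand-designed reward with a variational lower bound on the log-likelihood of a desired outcome. In a stochastic environment such a bound could be arbitrarily loose, and it has no evident reason to explore. We show that a learned, state–action-dependent termination probability resolves both problems in environments without irreversible traps.

First, suppose that the optimal long-run outcome rate is positive and constant and has a bounded bias function. With the action prior optimized, the bound is then within $(D+1)/H$ nats of the best log-likelihood of any policy. Here $H$ is the prior mean termination time and $D$ is the bias span divided by the rate. This holds on general state spaces, and the order is sharp.

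Second, given a well-specified model class and exact planning, an agent that greedily maximizes the bound under a smoothed learned likelihood nearly matches every rate attainable from all states with delay much smaller than $H$, down to the resolution of its model. For Gaussian dynamics with known features, the learning time is polylogarithmic in the inverse rate. With a fixed discount, the same reward can require exponential time to produce a single success.

## 1 Introduction

The appeal of treating control as inference is that a user states only what should happen, and the learning signal follows from a probabilistic model. Rudner et al. (2021) developed this idea for outcomes reached at an unknown time. Their variational bound produces a reward, the one-step log-likelihood of the outcome. It also produces a learned discount factor, the variational probability of not terminating. In their experiments the method reached a single distant goal, and fixing the discount hurt it considerably on some tasks.

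Their theory concerns maximization of the bound. It leaves two more basic questions open.

*Does maximizing the bound achieve the outcome?* The variational family cannot change the dynamics, whereas the posterior favors lucky transitions. The bound therefore averages a logarithm where the likelihood takes the logarithm of an average. This mismatch is a standard objection to control as inference.

*Does the derived reward lead the agent to an outcome it has never seen?* Other inference formulations are known to explore exponentially slowly (O'Donoghue et al., 2020).

In environments without irreversible traps, we answer both questions positively, and for the same reason. A termination rule that watches the trajectory can wait for favorable transitions, so the variational distribution does not need to distort them. Optimizing this rule effectively moves the logarithm outside the time average.

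**Contributions.** We study the objective with state–action-dependent termination. Unless stated otherwise, the action prior is optimized too, which removes the policy KL term.

1. *Tightness* (Theorem 1). Under a constant positive optimal rate with bounded bias, the variational gap is at most $(D+1)/H$. In finite MDPs we also determine the limiting gap of every stationary policy with a positive expected rate (Proposition 2).
2. *Exploration* (Theorem 2). With a calibrated model learner and exact planning, greedy maximization attains an $e^{-8(D+1)/H}$ fraction of every rate that has delay $D\le H/10-1$ and lies above the learner's resolution. The start-up time is $H$ times the complexity of the learner, up to logarithms. No resets are needed. We instantiate this for tabular MDPs, finite model classes, and point goals under Gaussian dynamics with known features.
3. *Separation* (Theorem 3). On a family of MDPs of size $O(L)$, learned termination reaches the goal in $\tilde O(L^3)$ steps. The same reward with any fixed discount of horizon at least $L$ needs $e^{\Omega(L)}$ steps.

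## 2 Preliminaries

The state space is a standard Borel space, and each state has a nonempty set of available actions drawn from a finite set. We write $x=(s,a)$, denote the transition kernel by $P$, and set $Pf(x)=\int f(s')P(ds'\mid x)$. All functions and selections are taken to be measurable. We write $\operatorname{sp}(f)=\sup f-\inf f$ and $h^2(P_1,P_2)=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$. The notation $\tilde O$ hides logarithmic factors.

**Outcomes.** An outcome is described by its one-step likelihood $p(x)\in[0,1]$. For a goal set $G$, this is $P(G\mid x)$. For a point goal $g$ in a continuous space, it is the transition density at $g$, divided by a uniform upper bound. The termination time has the geometric prior $(1-\gamma)\gamma^t$, whose mean is $H=\gamma/(1-\gamma)$. We often use $\frac1{H+1}\le\log\frac1\gamma\le\frac1H$. The likelihood of the outcome under a policy $\pi$ is

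$$Z^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_s[p(x_t)].$$

**The Outcome-Driven Objective.** A variational distribution follows a stationary policy $\pi$ under the true dynamics. After playing $x_t$, it terminates with probability $q(x_t)$. We require the termination time $T$ to have finite mean. With $\operatorname{kl}$ the Bernoulli KL divergence and $0\log0=0$, define

$$F(s;\pi,q)=\mathbb E_s\sum_{t=0}^{T}r(x_t),\qquad r(x)=q(x)\log p(x)-\operatorname{kl}\big(q(x)\,\|\,1-\gamma\big).\tag{1}$$

This is the reward of Rudner et al. (2021). Their derivation starts from a termination law that ignores the trajectory, while their algorithm makes it depend on the state and action. We study the latter version. Their objective also subtracts the KL divergence from $\pi$ to an action prior. Optimizing that prior sets it equal to $\pi$ and gives (1).

Writing $q_t=q(x_t)$, we have

$$F(s;\pi,q)=\mathbb E_s\log\frac{(1-\gamma)\gamma^Tp(x_T)}{q_T\prod_{t<T}(1-q_t)}\le\log Z^\pi(s).\tag{2}$$

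The gap in (2) is the KL divergence from the variational distribution to the outcome-conditioned posterior over trajectories and times. Fixing $q\equiv1-\gamma$ gives the *fixed-discount* objective $(1-\gamma)\sum_t\gamma^t\,\mathbb E\log p(x_t)$. Optimizing $q$ gives the Bellman equation

$$V(s)=\max_a\log\Big((1-\gamma)\,p(s,a)+\gamma\,e^{PV(s,a)}\Big).\tag{3}$$

These definitions make sense for any bounded $p\ge0$. If $\inf p>0$, then (3) has a unique bounded solution, equal to $\sup_{\pi,q}F$ (Lemma 1).

## 3 Tightness of Outcome-Driven Inference

We begin with an example that can be solved exactly and then treat general dynamics.

### 3.1 Warm-up: Independent Trials

Let the state be the two most recent bits of an i.i.d. Bernoulli$(1/D)$ sequence, where $D\ge2$ is an integer. There is one action, and $G$ is the set of states whose older bit is $1$. Then $p$ equals the newer bit, so the fixed-discount objective is $-\infty$.

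Equation (3) is solved by $V=\log((1-\gamma)p+\gamma e^m)$, where

$$e^{-m}=H(\gamma^{-D}-1)=\sum_{j=0}^{D-1}\gamma^{-j}.$$

At a state with $p=0$ we have $Z=\gamma/D$. The AM–GM inequality and a termwise upper bound give

$$\frac{D-1}{2(H+1)}\le\log Z-V\le\frac{D-1}{H}.\tag{4}$$

The gap vanishes as $H$ grows, although the environment remains just as random. Termination acts as a rejection sampler along the trajectory.

### 3.2 General Dynamics

The following notion takes the place of independence.

**Definition 1.** A *certificate* for a rate $\rho>0$ consists of a stationary policy $\pi$ and a finite function $W\ge0$ such that, for all $s$,

$$W(s)\ge\sum_a\pi(a\mid s)\Big[1-\frac{p(s,a)}{\rho}+PW(s,a)\Big]_+ .\tag{5}$$

The rate $\rho$ is *attainable with delay $D$* if it has a certificate with $W\le D$.

Iterating (5) gives $\mathbb E\sum_{t<n}p(x_t)\ge\rho(n-D)$, which explains the name and shows that $\rho\le\sup p$. There are three main examples.

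- **Hitting a set.** Suppose a stationary policy enters $G$, at a time $t\ge1$, within $D$ expected steps from every state. Then $1/D$ is attainable with delay $D$. Take $W$ to be the expected hitting time and use $P(W\mathbf 1_{G^c})\ge PW-Dp$.
- **Reaching a likelihood level.** Suppose a stationary policy plays a pair with $p(x)\ge\ell$ within $D$ expected steps from every state, counting that step. Then $\ell/D$ is attainable with delay $D$, however small $\ell>0$ is. Again $W$ is the expected number of steps.
- **The optimal rate.** Suppose $\rho^\star>0$ and a bounded $b$ satisfy
$$\rho^\star+b(s)=\max_a\,[p(s,a)+Pb(s,a)].\tag{6}$$
Then $\rho^\star$ is attainable with delay $\operatorname{sp}(b)/\rho^\star$. Take a maximizing policy and $W=(\sup b-b)/\rho^\star$. Equation (6) is solvable, for example, in every finite communicating MDP (Puterman, 1994).

**Proposition 1.** *Let $p\ge0$ be bounded and let $(\pi,W)$ be a certificate for $\rho$. There is a termination rule $q$ such that, for all $s$,*

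$$F(s;\pi,q)\ge\log\rho-\frac{1+W(s)}H.$$

*Proof.* See Appendix A.1. ∎

**Theorem 1 (Tightness).**

*(a) Suppose (6) holds with $\rho^\star>0$ and bounded $b$, and let $D=\operatorname{sp}(b)/\rho^\star$. For every $s$ and $H$,*

$$0\le\sup_{\pi'}\log Z^{\pi'}(s)-\sup_{\pi,q}F(s;\pi,q)\le\frac{D+1}{H},$$

*where $\pi'$ ranges over all policies, including history-dependent ones.*

*(b) Fix an action prior $\mu$. Suppose that $\rho+b(x)=p(x)+\mathbb E^\mu[b(x_1)\mid x_0=x]$ for all $x$, for some $\rho>0$ and bounded $b$. Let $D=\operatorname{sp}(b)/\rho$. Then some variational distribution with the true dynamics has KL divergence at most $(D+1)/H$ to the posterior under $\mu$.*

*Proof.* See Appendix A.1. ∎

By (2) and part (a), a pair $(\pi,q)$ that maximizes the bound to within $\eta$ satisfies

$$Z^\pi(s)\ge e^{-\eta-(D+1)/H}\sup_{\pi'}Z^{\pi'}(s).$$

The guarantee is multiplicative and depends on the environment only through $D$. In the warm-up, (6) holds with $\rho^\star=1/D$ and $b=p$. Hence (4) and Lemma 1 show that the order $D/H$ cannot be improved.

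Some recurrence assumption is necessary, as the next result shows.

**Proposition 2.** *In a finite MDP, fix a stationary policy $\pi$ and an initial state $s$. Let $\varrho=\lim_n\frac1n\sum_{t<n}p(x_t)$, and suppose $\mathbb E\varrho>0$. As $H\to\infty$,*

$$\log Z^\pi(s)\to\log\mathbb E\varrho,\qquad\sup_qF(s;\pi,q)\to\mathbb E\log\varrho .$$

*The gap therefore vanishes if and only if $\varrho$ is almost surely constant.*

*Proof.* See Appendix A.1. ∎

In the limit, the bound loses only on randomness that permanently changes the outcome rate.

## 4 Outcome-Driven Exploration

We now let $P$ and $p$ be unknown. The agent interacts with the environment along a single trajectory of $N$ steps.

### 4.1 Learned Models

Time is divided into epochs. At the start of an epoch, a model learner uses past transitions to output a kernel $\hat P$, a likelihood $\hat p\in[0,1]$, and a *width* $\omega(x)\in[\frac1{N+1},1]$. The width is an inverse effective count. In a tabular model with visit counts $n(x)$, it is $1/(1+n(x))$. An epoch ends as soon as the widths of the pairs played in it sum to at least $1$.

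**Definition 2.** Let $\beta,d\ge1$ and $c_0\in(0,1]$. The learner is *$(\beta,d)$-calibrated at resolution $c_0$* if, however actions are chosen, the following holds with probability at least $1-\delta$. In every epoch, for all $x$ and all $c\ge c_0$,

$$h^2\big(\hat P(x),P(x)\big)\le\beta\omega(x),\qquad\Big(\sqrt{\hat p(x)\wedge c}-\sqrt{p(x)\wedge c}\Big)^2\le c\,\beta\omega(x).\tag{7}$$

In addition, the widths of the $N$ pairs played sum to at most $d$.

Section 6.1 verifies this definition for three standard estimators.

### 4.2 Greedy Maximization of the Bound

A learned likelihood can vanish, so it has to be smoothed before its logarithm is used as a reward. We add a pseudo-count term proportional to $\omega$ and let the bound itself select the scale.

> **Algorithm 1.** Input: $H\ge10$ and a calibrated learner. In each epoch:
>
> 1. Obtain $(\hat P,\hat p,\omega)$ from the learner.
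> 2. For $\kappa\in\{1,\gamma,\gamma^2,\dots\}\cap[c_0/H,1]$, let $V_\kappa$ solve (3) with kernel $\hat P$ and likelihood $\hat p+8\kappa H\beta\,\omega$.
> 3. Call $\kappa$ *feasible* if $\inf_sV_\kappa(s)\ge\log\kappa$. Select the largest feasible $\kappa$, or $\kappa=1$ if there is none.
> 4. Until the epoch ends, play the maximizing action in the equation for $V_\kappa$, breaking ties in a fixed order.

Termination occurs only inside the value computation. The agent itself never stops or resets.

**Theorem 2 (Exploration).** *Run Algorithm 1 with a learner that is $(\beta,d)$-calibrated at resolution $c_0$. Let*

$$\Gamma=1+\log\frac{9H\beta}{c_0},\qquad n_0=17H\,\Gamma^2\Big(\beta d+\log\frac1\delta\Big).$$

*With probability at least $1-2\delta$, the following holds for all $n\le N$ and all $(\rho,D)$ such that $\rho$ is attainable with delay $D$, $\rho(D+1)\ge c_0$, and $10(D+1)\le H$:*

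$$\sum_{t<n}p(x_t)\ \ge\ \rho\,e^{-8(D+1)/H}\,(n-n_0).$$

*Proof.* See Appendix A.2. ∎

The agent is not told $\rho$. Choosing $H=\max\{10(D+1),\sqrt{(D+1)N/(\beta d)}\}$ gives

$$N-\frac1\rho\sum_{t<N}p(x_t)\le\tilde O\Big(\sqrt{(D+1)\beta dN}+(D+1)\beta d\Big).$$

The left side is the number of time steps lost to learning. The rarity of the outcome affects the right side only through $D$ and the resolution required of the learner.

**Corollary 1 (First Success).** *Let the outcome be a set $G$ that some stationary policy enters within $D$ expected steps from every state. Let $c_0=1$, $H\ge10(D+1)$, and $n_1=\lceil n_0+3D\log(1/\delta)\rceil\le N$. Then Algorithm 1 enters $G$ within $n_1$ steps with probability at least $1-3\delta$.*

*Proof.* See Appendix A.2. ∎

## 5 Related Work

Planning as inference over an unknown termination time goes back to Toussaint and Storkey (2006), and Fu et al. (2018) condition on events. Levine (2018) explains why the variational dynamics are held fixed. Lázaro-Gredilla et al. (2024) compare inference objectives and show how stochasticity separates them from planning. The objective and learned discount that we analyze are due to Rudner et al. (2021). To our knowledge, neither its variational gap nor its exploration time had been bounded before.

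Tightening a variational bound by selecting among samples underlies importance-weighted autoencoders (Burda et al., 2016) and variational rejection sampling (Grover et al., 2018). Those methods draw independent proposals. Theorem 1 shows that a similar effect is already present in (3), along one dependent, controlled trajectory.

O'Donoghue et al. (2020) and Tarbouriech et al. (2023) obtain exploration by changing the inference problem, with Bayesian guarantees. Li et al. (2021) relate an uncertainty-aware success classifier to inverse counts, and Yang et al. (2026) select goals by combining reachability with counts. Inverse-count optimism appears in Kolter and Ng (2009), and goal-directed pseudo-counts appear in Tarbouriech et al. (2021a). Our smoothing is also a form of optimism. Theorem 3 shows that the optimistic reward is not sufficient by itself. Its example exploits the link between log-count rewards and entropy maximization (Hazan et al., 2019); see Tarbouriech et al. (2021b) on entropy maximization as a covering strategy.

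For tabular problems, the regret bounds of Tarbouriech et al. (2021a) and Zamir et al. (2026) have better leading terms than ours. For larger model classes, Kakade et al. (2020) treat episodic Gaussian control, and He et al. (2024) treat average reward. An additive regret bound of order $\sqrt N$ says nothing about a rate $\rho$ until $N$ is of order $\rho^{-2}$, whereas Theorem 2 is multiplicative. Our combination of Hellinger error with variance follows the approach of Wang et al. (2024) for episodic problems. The widths in Section 6.1 are standard (Russo and Van Roy, 2013; Zhang, 2023).

## 6 Theoretical Evaluation

We first apply Theorem 2 to concrete models. We then remove the learned discount.

### 6.1 Three Model Classes

**Proposition 3.** *The following learners are calibrated.*

*(a) Tabular models. There are $S\ge2$ states, $M$ state–action pairs, and a goal set. Let $\hat P$ and $\hat p$ be empirical frequencies, with a self-loop and $\hat p=0$ at untried pairs. Let $\omega=1/(1+n(x))$. One may take*

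$$c_0=1,\qquad\beta=2S\log(N+1)+2\log(MN/\delta),\qquad d=2M(1+\log N).$$

*(b) Finite classes. The outcome is a goal set, and $P$ belongs to a known finite class $\mathcal M$ with densities. Let $\hat P$ be a maximum-likelihood estimate and $\hat p=\hat P(G\mid\cdot)$. Define*

$$\omega_t(x)=\max_{P_1,P_2\in\mathcal M}\frac{h^2(P_1(x),P_2(x))}{2+\sum_{i<t}h^2(P_1(x_i),P_2(x_i))},$$

*and let $\dim_N=\sup_{x_0,\dots,x_{N-1}}\sum_{t<N}\omega_t(x_t)$ be the generalized eluder dimension. Use $\omega=\omega_t\vee\frac1N$ in an epoch starting at time $t$. One may take*

$$c_0=1,\qquad\beta=2+2\log(|\mathcal M|/\delta),\qquad d=1+2\dim_N.$$

*(c) Gaussian dynamics. Let $s'\sim\mathcal N(\Theta\phi(x),\sigma^2I)$ in $\mathbb R^{d_s}$. The scale $\sigma$ and features $\phi(x)\in\mathbb R^{d_\phi}$ are known, with $\|\phi\|\le1$. The rows of $\Theta$ have norm at most $\sigma R$ for a known $R\ge1$. The outcome is a point $g$, so $p(x)=\exp(-\|\Theta\phi(x)-g\|^2/2\sigma^2)$. Obtain $\hat P$ and $\hat p$ by ridge regression with $\Sigma_t=I+\sum_{i<t}\phi(x_i)\phi(x_i)^\top$, and use $\omega=\phi^\top\Sigma_t^{-1}\phi\vee\frac1N$. For any $c_0\in(0,1]$, one may take $d=1+4d_\phi\log(1+N)$ and*

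$$\beta=\Big(1+\log\frac1{c_0}\Big)\,d_s\Big(R+\sqrt{d_\phi\log(1+N)+2\log(d_s/\delta)}\Big)^2.$$

*Proof.* See Appendix A.3. ∎

**Add-One Smoothing Suffices.** In case (a), $\hat p\equiv0$ until the first success. Multiplying a likelihood by a constant only shifts the solution of (3). Until that success, Algorithm 1 therefore coincides with the agent that solves (3) with likelihood $1/(1+n(x))$, and its only parameter is $H$. Under the reachability assumption of Corollary 1, and for $H\ge10(D+1)$, this agent reaches the goal in $\tilde O(HSM)$ steps with high probability.

**Optimality of the First-Success Time.** In case (b), taking $H=10(D+1)$ gives a first success in $\tilde O(D(1+\dim_N)\log(2|\mathcal M|))$ steps. The product of delay and dimension is necessary.

To see this, take two states $s,g$ and $k$ actions. From either state, one unknown action leads to $g$ with probability $1/D$, and all other transitions lead to $s$. This class has $k$ models and $\dim_N\le2k(1+\log N)$. Run any agent for $n$ steps in the environment where no action succeeds. Some action is played at most $n/k$ times in expectation. If that action is the good one, a coupling bounds the probability of success by $n/(kD)$.

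**Very Unlikely Outcomes.** In case (c), suppose that a stationary policy can bring the mean of the next state within $u\sigma$ of $g$, in $D$ expected steps from every state. Then $\rho=e^{-u^2/2}/D$ is attainable with delay $D$. With $c_0=e^{-u^2/2}$ and $H\ge10(D+1)$, Theorem 2 applies to this rate with

$$n_0=\tilde O\big(H\,d_s\,d_\phi\,(d_\phi+R^2)\,(1+u^2)^3\big).$$

If $u^2$ is of order $d_s$, the rate is exponentially small in the dimension, yet the learning time is polynomial. The sparse reward $\mathbf 1\{s=g\}$ is almost surely zero throughout.

### 6.2 Ablation: Fixing the Discount Factor

A fixed discount can fail even when the dynamics are known. Take states $s,z,g$ and a small $\alpha>0$. At $s$ and at $g$ there are two actions. *Wait* leads to $g$ with probability $\alpha$ and otherwise to $s$. *Go* leads to $g$ with probability $\alpha^3$ and otherwise to $z$. State $z$ leads to $g$.

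Always waiting has fixed-discount value $\log\alpha$. Deviating once has value at most $(3(1-\gamma)+\gamma^2)\log\alpha<\log\alpha$. So for every $\gamma$ the fixed-discount optimum waits, and has $Z=\alpha$. By Proposition 1, the optimal bound with learned termination is at least $\log\frac12-\frac3H$.

A fixed discount can also prevent exploration. The *fixed-discount agent* uses the model and epochs of Proposition 3(a). Until its first success, it follows an optimal deterministic stationary policy in $\hat P$ for the discounted reward $\log(C/(1+n(x)))$, where $C>0$ is arbitrary.

**Theorem 3 (Exponential Separation).** *For every integer $L\ge1$ there is an MDP with $O(L)$ state–action pairs whose goal can be reached from every state within $D=101(L+1)$ expected steps, and for which the following hold.*

1. *With $H=10(D+1)$, Algorithm 1 with the tabular learner reaches the goal within $\tilde O(L^3)$ steps with probability at least $1-3\delta$.*
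2. *For every $H\ge L$, the fixed-discount agent reaches the goal within $e^{L/7}$ steps with probability less than $1/3$.*

*Proof.* See Appendix A.4. ∎

## 7 Conclusion

In environments without irreversible traps, learned termination makes the outcome-driven bound a near-exact surrogate for the outcome likelihood at long horizons. It also turns ordinary smoothing of a learned likelihood into efficient exploration. Both properties can fail with a fixed discount.

The exploration guarantee assumes a calibrated model, exact planning, and a prior horizon longer than the delay, and it has no policy-entropy term. It does not cover a neural actor–critic implementation. For environments with traps, Proposition 2 identifies the gap that remains.

## Appendix A: Proofs & Derivations

### A.1 Tightness of the Variational Bound

**Proof of Proposition 1.** Multiplying $p$ and $\rho$ by the same constant shifts both sides equally, by (2). We may therefore assume $p,\rho\le1$. Actions outside the support of $\pi$ play no role. For the others, define

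$$y=\frac1H\min\Big\{\frac p\rho,\ 1+PW\Big\},\qquad q=1-e^{-y},\qquad U=\log\rho-\frac{1+W}H .$$

Since $1-\gamma=\gamma/H$ and $q\le y\le p/(\rho H)$,

$$r=\log\gamma+q\log\frac{p}{Hq}+(1-q)y\ \ge\ -\frac1H+q\log\rho+(1-q)y .$$

It follows that

$$r+(1-q)PU\ \ge\ \log\rho-\frac1H-(1-q)\Big(\frac{1+PW}{H}-y\Big)\ \ge\ \log\rho-\frac{1+[1-p/\rho+PW]_+}{H}.$$

Averaging over $\pi$ and using (5) gives $U(s)\le\mathbb E_\pi[r+(1-q)PU]$.

Both $U$ and $r$ are nonpositive. Iterate the inequality, drop the remainder, and apply monotone convergence to obtain $U(s)\le\mathbb E_s\sum_{t\le T}r(x_t)$.

It remains to check that $\mathbb ET<\infty$. The last inequality shows that $\mathbb E\sum_{t\le T}\operatorname{kl}(q_t\|1-\gamma)$ is finite. Also $\mathbb E\sum_{t\le T}q_t\le1$. The function $q+\operatorname{kl}(q\|1-\gamma)$ has a positive minimum on $[0,1]$, so $\mathbb ET<\infty$. ∎

**Proof of Theorem 1.** (a) The lower inequality is (2). Under any policy, (6) gives $\mathbb Ep(x_t)\le\rho^\star+\mathbb Eb(s_t)-\mathbb Eb(s_{t+1})$. Summing with weights $(1-\gamma)\gamma^t$ yields

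$$Z^{\pi'}(s)\le\rho^\star+(1-\gamma)\big(b(s)-\inf b\big),\qquad\text{so}\qquad\log Z^{\pi'}(s)\le\log\rho^\star+\frac{b(s)-\inf b}{\rho^\star H}.$$

Proposition 1 with $W=(\sup b-b)/\rho^\star$ gives

$$\sup_{\pi,q}F(s;\pi,q)\ge\log\rho^\star-\frac1H-\frac{\sup b-b(s)}{\rho^\star H}.$$

The two right sides differ by $(D+1)/H$.

(b) Let $\bar b(s)=\sum_a\mu(a\mid s)b(s,a)$ and $W=(\sup b-\bar b)/\rho$. Then

$$1-p(x)/\rho+PW(x)=(\sup b-b(x))/\rho\ge0,$$

so $(\mu,W)$ is a certificate. Repeating part (a) with $\bar b(s)$ in place of $b(s)$ gives $\log Z^\mu(s)-F(s;\mu,q)\le(D+1)/H$. The left side is the stated KL divergence. ∎

**Proof of Proposition 2.** Let $A_H=(1-\gamma)\sum_t\gamma^tp(x_t)$, with the trajectory continued forever. By the ergodic theorem for finite chains, $\varrho$ exists and is constant on each recurrent class. By Abel's theorem, $A_H\to\varrho$ almost surely. Bounded convergence gives the first limit.

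Apply Jensen's inequality in (2) conditionally on the whole trajectory. This gives $F(s;\pi,q)\le\mathbb E\log A_H$ for every $q$. Since $\log A_H\le0$, the reverse Fatou lemma gives $\limsup_H\sup_qF\le\mathbb E\log\varrho$.

For the matching lower bound, we may assume that every reachable recurrent class has a positive rate. Set $q=0$ on transient states. This costs at most $1/H$ per step, for a finite expected number of steps. On each recurrent class, the Poisson equation in Theorem 1(b) has a solution, and we use the rule from Proposition 1. The result is $F\ge\mathbb E\log\varrho-O(1/H)$. The last assertion follows from strict concavity of the logarithm. ∎

### A.2 The Exploration Guarantee

**Proof of Theorem 2.** Write $\lambda=\beta\omega$. Fix $(\rho,D)$ as in the theorem and let $\varepsilon=(D+1)/H\le1/10$. Steps 1, 2 and 4 take place on the event of Definition 2.

*Step 1: every epoch selects a feasible $\kappa\ge\rho e^{-5\varepsilon}$.*

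Let $W\le D$ be a certificate, and put $c=\rho(D+1)=\varepsilon\rho H\ge c_0$. By (5), each state $s$ has an action such that, with $x=(s,a)$ and $m=PW(x)$,

$$m-W(s)\le\frac{p(x)\wedge c}{\rho}-1.$$

Clipping at $c$ is permitted because $m-W(s)\le D$.

Let $\chi(w)=w-w^2/(2H)$, whose derivative lies in $[1-\varepsilon,1]$ on $[0,D]$. The mean value theorem gives

$$\chi(m)-\chi(W(s))\le\frac{p\wedge c}\rho-(1-\varepsilon).$$

Let $\xi=W-m$ and $h=h(\hat P(x),P(x))$. Since $P\xi(x)=0$, Lemma 2 gives

$$\hat P\chi(W)-\chi(m)=\chi'(m)\hat P\xi-\frac{\hat P\xi^2}{2H}\le2h\sqrt{\hat P\xi^2}+Dh^2-\frac{\hat P\xi^2}{2H}\le(2H+D)h^2\le3H\lambda .$$

By (7) and the Cauchy–Schwarz inequality,

$$p\wedge c\le\big(\sqrt{\hat p}+\sqrt{\varepsilon\rho H\lambda}\big)^2\le(1+\varepsilon)(\hat p+\rho H\lambda).$$

Set $W'=\chi(W)/(1-\varepsilon)\ge0$ and $\rho'=\rho(1-\varepsilon)/(1+\varepsilon)$. The last three displays combine to give

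$$W'(s)\ge1-\frac{\hat p+4\rho H\lambda}{\rho'}+\hat PW'.$$

Whenever $\kappa\ge\rho/2$, this is a certificate for $\rho'$ in the model defining $V_\kappa$. Proposition 1 and Lemma 1 then give

$$\inf V_\kappa\ge\log\rho'-\frac{\varepsilon}{1-\varepsilon}\ge\log\rho-\frac{3\varepsilon}{1-\varepsilon}\ge\log\rho-4\varepsilon .$$

Since $\rho\le1$ and $\log(1/\gamma)\le\varepsilon$, some nonnegative integer power of $\gamma$ lies in $[\rho e^{-5\varepsilon},\rho e^{-4\varepsilon}]$. It is at least $\rho/2\ge c_0/H$, so it belongs to the grid and is feasible.

*Step 2: a one-step inequality.*

In an epoch with feasible $\kappa$, let $v=V_\kappa-\log\kappa$. Feasibility and Lemma 1 give

$$0\le v\le\log(1/\kappa+8H\beta)\le\Gamma-1.$$

Define the potential $\psi(v)=v+v^2/4$. On this range, $1\le\psi'\le\Gamma$ and $0\le\psi\le\Gamma^2-1$. At time $t$, write

$$m_t=\hat Pv(x_t),\qquad\hat y=\frac{\hat p(x_t)}{\kappa H},\qquad y_t=\frac{p(x_t)}{\kappa H},\qquad\lambda_t=\lambda(x_t).$$

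We claim that

$$\frac1{H+1}+\psi(v(s_t))-\psi(m_t)\le(1+2\varepsilon)y_t+4\Gamma^2\lambda_t.\tag{8}$$

The left side is at most $\Gamma^2$, so we may assume $\lambda_t\le1/4$. The action is greedy, so (3) reads

$$v(s_t)+\log(1/\gamma)=\log(e^{m_t}+\hat y+8\lambda_t).$$

For $u\ge1$, the derivative of $\psi(\log u)$ is $(1+\frac12\log u)/u\le u^{-1/2}$. Using $\psi'\ge1$ and $e^{m_t}\ge1$, the left side of (8) is therefore at most

$$\int_1^{1+\hat y+8\lambda_t}u^{-1/2}\,du\le w+8\lambda_t,\qquad w=2\big(\sqrt{1+\hat y}-1\big).$$

Note that $\hat y=w+w^2/4$. There are two cases.

- If $\hat p(x_t)\le c_0$, apply (7) with $c=c_0$. Step 1 gives $c_0/(\kappa H)\le2\varepsilon$, so
$$w\le\hat y\le\big(\sqrt{y_t}+\sqrt{2\varepsilon\lambda_t}\big)^2\le(1+2\varepsilon)(y_t+\lambda_t).$$
- If $\hat p(x_t)>c_0$, apply (7) with $c=\hat p(x_t)$. Then
$$y_t\ge(1-\sqrt{\lambda_t})^2\Big(w+\frac{w^2}4\Big)\ge w-2w\sqrt{\lambda_t}+\frac{w^2}{16}\ge w-16\lambda_t.$$

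In both cases $w+8\lambda_t\le(1+2\varepsilon)y_t+24\lambda_t$. Since $\Gamma>5$, this proves (8).

*Step 3: from the model to the real transition.*

In an epoch with feasible $\kappa$, let $\xi=v(s_{t+1})-m_t$ and

$$Y_t=\psi(v(s_{t+1}))-\psi(m_t)=\psi'(m_t)\xi+\xi^2/4.$$

Here $v$ belongs to the epoch containing time $t$. In other epochs set $Y_t=0$. Let $\mathbb E_t$ condition on the history through $x_t$, and let $h_t=h(\hat P(x_t),P(x_t))$.

The variable $\xi$ has mean zero under $\hat P(x_t)$. Lemma 2 gives

$$\mathbb E_tY_t\ge\tfrac14\mathbb E_t\xi^2-2\Gamma h_t\sqrt{\mathbb E_t\xi^2}-\Gamma^2h_t^2\ge\tfrac18\mathbb E_t\xi^2-9\Gamma^2h_t^2.$$

Also $|Y_t|\le\Gamma|\xi|\le\Gamma^2$. Take $\eta=1/(8\Gamma^2)$ and use $e^{-u}\le1-u+u^2$ for $|u|\le1$. The terms in $\mathbb E_t\xi^2$ cancel, leaving $\mathbb E_te^{-\eta Y_t}\le1+\frac98h_t^2$.

Thus $\exp(-\eta\sum_{t<n}Y_t-\frac98\sum_{t<n}h_t^2)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $n\le N$,

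$$-\sum_{t<n}Y_t\le\Gamma^2\Big(9\sum_{t<n}h_t^2+8\log\frac1\delta\Big).\tag{9}$$

*Step 4: summation.*

Substitute $\psi(m_t)=\psi(v(s_{t+1}))-Y_t$ into (8) and sum over $t<n$. The potential telescopes within each epoch and contributes at most $\Gamma^2$ per epoch. There are at most $d+1$ epochs, and $\sum h_t^2\le\sum\lambda_t\le\beta d$. With (9), we obtain

$$\frac n{H+1}\le(1+2\varepsilon)\sum_{t<n}y_t+15\Gamma^2\Big(\beta d+\log\frac1\delta\Big).$$

By Step 1, $y_t\le e^{5\varepsilon}p(x_t)/(\rho H)$. Multiply by $H+1$, and use $(1+2\varepsilon)(1+1/H)\le e^{3\varepsilon}$ and $15(H+1)\le17H$. This gives

$$n-n_0\le\frac{e^{8\varepsilon}}\rho\sum_{t<n}p(x_t).$$

Neither of the two events used depends on $(\rho,D)$, so the conclusion holds for all such pairs at once. ∎

**Proof of Corollary 1.** The rate $1/D$ is attainable with delay $D$. Since $e^{0.8}<3$, Theorem 2 gives $\sum_{t<n_1}p(x_t)\ge\log(1/\delta)$ with probability at least $1-2\delta$. The process

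$$\mathbf 1\{s_1,\dots,s_n\notin G\}\exp\sum_{t<n}p(x_t)$$

is a supermartingale, because $(1-p)e^p\le1$. By Markov's inequality, the probability that the sum reaches $\log(1/\delta)$ with no success by time $n_1$ is at most $\delta$. ∎

### A.3 Calibrated Learners

**Proof of Proposition 3.** For a goal set, the triangle inequality in $L^2$ gives $(\sqrt{\hat P(G)}-\sqrt{P(G)})^2\le h^2$. Clipping cannot increase this difference. So when $c_0=1$ and $\hat p=\hat P(G)$, the first part of (7) implies the second. We also use that, before any step, the widths already played in the current epoch sum to less than $1$.

(a) For the empirical distribution of $n$ independent draws on $S$ points,

$$\Pr\big(\mathrm{KL}(\hat P\|P)>a\big)\le(n+1)^Se^{-na}$$

(Cover and Thomas, 2006, Theorem 11.2.1). Apply this to the successive transitions from each pair, with a union bound over pairs and $n\le N$. Since $h^2\le\mathrm{KL}$ and $1/n\le2/(1+n)$, (7) follows for tried pairs. For untried pairs it holds because $\beta\omega\ge2$.

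Within an epoch, $1+n(x)$ stays below twice its initial value until the last step is taken. The widths therefore sum to at most $2M\sum_{j\le N}1/j\le d$.

(b) For $P'\in\mathcal M$, let $\Lambda_t$ be its likelihood ratio against $P$ on the first $t$ transitions. Then

$$\sqrt{\Lambda_t}\,\exp\Big(\tfrac12\sum_{i<t}h^2(P'(x_i),P(x_i))\Big)$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\mathcal M|/\delta$ for all $t$ and $P'$. The maximum-likelihood model has $\Lambda_t\ge1$, so its summed squared Hellinger error is at most $2\log(|\mathcal M|/\delta)$. The definition of $\omega_t$ now gives (7).

Each step increases every denominator in that definition by at most the played width times the denominator's value at the start of the epoch. The width played at time $t$ is therefore at most $2\omega_t(x_t)+1/N$. Summing gives the stated $d$.

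(c) Theorem 2 of Abbasi-Yadkori et al. (2011), applied to each row with a union bound, states that with probability at least $1-\delta$, for all $t$ and all rows $j$,

$$\|\hat\Theta_j-\Theta_j\|_{\Sigma_t}\le\sigma\Big(R+\sqrt{\log\det\Sigma_t+2\log(d_s/\delta)}\Big).$$

Here $\log\det\Sigma_t\le d_\phi\log(1+N)$. So $z=\|(\hat\Theta-\Theta)\phi(x)\|/\sigma$ satisfies $(1+\log(1/c_0))z^2\le\beta\omega(x)$. The first part of (7) follows from $h^2=2(1-e^{-z^2/8})\le z^2/4$.

For the second part, let $u=\|\Theta\phi(x)-g\|/\sigma$. Then

$$\sqrt{(p\wedge c)/c}=\min\{e^{-u^2/4}/\sqrt c,\ 1\}.$$

Where this function of $u$ is not constant, write $u^2/2=\log(1/c)+a$ with $a\ge0$. Its squared derivative is

$$\tfrac12(\log(1/c)+a)e^{-a}\le1+\log(1/c_0).$$

Replacing $\Theta$ by $\hat\Theta$ changes $u$ by at most $z$, which proves (7).

Within an epoch, $\Sigma_t$ is at most twice its initial value in the semidefinite order. Each $a_t=\phi(x_t)^\top\Sigma_t^{-1}\phi(x_t)$ is at most $1$, so

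$$\sum_ta_t\le2\sum_t\log(1+a_t)=2\log\det\Sigma_N.$$

The played widths are at most $2a_t+1/N$, and hence sum to at most $d$. ∎

### A.4 The Exponential Separation

**Proof of Theorem 3.** The states are $o$, $u_1,\dots,u_L$, $z_1,\dots,z_L$, and the goal $g$. The agent starts at $o$, which has two actions.

- *Pass* leads to $u_1$.
- *Try* leads to $g$ with probability $1/100$, and otherwise to $z_1$.

The remaining transitions are deterministic: $u_1\to\dots\to u_L\to z_1\to\dots\to z_L\to o$, and $g\to o$. Each $u_i$ has $16$ actions with the same effect. Each $z_i$, and $g$, has one action.

Always trying reaches $g$ from $o$ in $100+99L$ expected steps, and from any state in at most $101(L+1)$. Part 1 follows from Corollary 1 and Proposition 3(a).

For part 2, consider a visit to $o$ within the first $e^{L/7}$ steps and before the first success. Let $J$ be the current count of the pair at $z_L$, and let $J_0$ be its count at the start of the epoch. The epoch rule gives $J\le2J_0$.

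Suppose that $J\ge30$, so that $J_0\ge15$, and that *try* has been played before. Playing an untried pair ends its epoch, so the current model sends *try* to $z_1$ with certainty. We show that the agent passes.

Adding a constant to the reward does not change the optimal policies, so we take the reward to be $\log\frac{1+J_0}{1+n(x)}$. At the start of the epoch, each state had been left at most $J_0+1$ times, and each $z_i$ at least $J_0$ times. This gives the following bounds.

- The reward at each $z_i$ lies in $[-\frac1{16},0]$, and the reward of *pass* is at least $-\frac1{16}$.
- The least-played action at each $u_i$ has count at most $(J_0+1)/16$, so its reward is at least $\log8>2$.
- An untried pair is a self-loop with reward $\log(1+J_0)>2$.
- The reward of *try* is at most $\log(1+J_0)\le L/7$.

Consider the policy that passes and then takes least-played actions. In the model, its rewards dominate the periodic sequence consisting of $-\frac1{16}$, then $L$ terms equal to $2$, then $L$ terms equal to $-\frac1{16}$. Since $\gamma\ge\frac12$, we have $\sum_{t=0}^{2L}\gamma^t\le4\sum_{t=1}^L\gamma^t$. Its value, normalized by $1-\gamma$, is therefore at least $\frac24-\frac1{16}=\frac7{16}$.

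A stationary policy that tries at $o$ repeats a cycle of length $L+1$ in the model. Since $H\ge L$, we have $\gamma^t\ge1/e$ for $t\le L$. Its normalized value is at most

$$\frac{L/7}{\sum_{t=0}^L\gamma^t}\le\frac e7<\frac7{16}.$$

So the agent passes.

Within the first $e^{L/7}$ steps, and up to its first success, the agent thus plays *try* at most $30$ times with $J<30$ and at most once afterwards. Its probability of success is at most $31/100$. ∎

### A.5 Lemmas

**Lemma 1.** *Let $p\ge0$ be bounded. Every bounded solution $V$ of (3) satisfies $V(s)\ge F(s;\pi,q)$ for all $\pi,q$. If $\inf p>0$, there is exactly one bounded solution. It lies between $\log\inf p$ and $\log\sup p$, and it equals $\sup_{\pi,q}F$.*

*Proof.* For every real $m$, the Gibbs variational principle gives

$$\max_{q\in[0,1]}\big\{q\log p-\operatorname{kl}(q\|1-\gamma)+(1-q)m\big\}=\log\big((1-\gamma)p+\gamma e^m\big),$$

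with maximizer $q=(1-\gamma)p/((1-\gamma)p+\gamma e^m)$. Hence $V(s)\ge\mathbb E_\pi[r+(1-q)PV]$. Iterate this $n$ times. The remainder is at most $\|V\|_\infty\Pr(T\ge n)$ in absolute value, which tends to zero. Since $r$ is bounded above and $\mathbb ET<\infty$, the partial sums converge to $F$. This proves $V\ge F$.

Now suppose $\inf p>0$. Take any interval $[a_-,a_+]$ containing $\log\inf p$ and $\log\sup p$. The right side of (3) maps functions with values in this interval to functions with values in it. On that set it is a sup-norm contraction, with modulus at most

$$\frac{\gamma e^{a_+}}{\gamma e^{a_+}+(1-\gamma)\inf p}<1.$$

This gives existence, uniqueness, and the stated range. The maximizing $q$ is bounded away from zero, so it has $\mathbb ET<\infty$. With this $q$ and a greedy policy, every inequality in the first paragraph is an equality. ∎

**Lemma 2.** *Let $P_1,P_2$ be probability measures and $h=h(P_1,P_2)$. If $P_1\xi=0$ and $|\xi|\le B$, then*

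$$|P_2\xi|\le2h\sqrt{P_2\xi^2}+Bh^2.$$

*Proof.* Let $f_1,f_2$ be densities with respect to a common measure. Then

$$f_2-f_1=2\sqrt{f_2}\,\big(\sqrt{f_2}-\sqrt{f_1}\big)-\big(\sqrt{f_2}-\sqrt{f_1}\big)^2.$$

Integrate against $\xi$. Bound the first term by the Cauchy–Schwarz inequality and the second by $|\xi|\le B$. ∎
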